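\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\WW}{\mathfrak{W}}
\newcommand{\Cfix}{C_s^{\mathrm{fix}}}
\newcommand{\Cloc}{C_s^{\mathrm{loc}}}
\newcommand{\Cppt}{C_s^{\mathrm{ppt}}}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}\par\smallskip}

\begin{document}
\title{Classical-Quantum Arbitrarily Varying Wiretap Channel:\\
The Size of Joint Measurements Needed for a Positive Secrecy Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many outputs of an arbitrarily varying classical-quantum wiretap
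channel the legal receiver has to measure jointly to obtain a positive secrecy
rate. Suppose that the legal link is not symmetrizable, that the single-letter
secrecy rate is at least $c$ bits, and that measurements may depend on earlier
outcomes. We prove that the worst-case answer lies between $1/(500c)$ and
$1+(\log_2 e)/c$, whatever the dimensions and the number of channel states.
The lower bound comes from an explicit qubit channel, and it holds for all
decoders with positive partial transposes across the measured blocks. Two
further constructions show that no bound in terms of $c$ alone exists if the
measurements are fixed in advance, or if $c$ is taken to be the secrecy
capacity.
\end{abstract}

\tableofcontents

\section{Introduction}

Coding theorems for quantum channels let the receiver store a whole code word
and measure it at once. An actual receiver can hold only a few quantum systems
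at a time. Without an eavesdropper or a jammer this limitation only costs rate.
With an eavesdropper it can make secure transmission impossible, because the
measurement may destroy the receiver's entire advantage.

Channels whose state is chosen by a jammer go back to \cite{BBT}. Their
deterministic capacity is either zero or equal to the randomness assisted one
\cite{Ahl}, and symmetrizability decides between the two cases \cite{CN}.
Quantum outputs were treated in \cite{AB}.

The wiretap channel is due to Wyner \cite{Wy}. For quantum outputs its secrecy
capacity is given by a multi-letter formula \cite{De,CWY}. The regularization
is needed even if only one of the two outputs is quantum \cite{TBR}.

Boche, Cai, Deppe, and N\"otzel combined the two attacks and found the secrecy
capacity \cite{BCDN1,BCDN2}. In \cite{BCDN} they showed that the part of the
code word which carries the randomness can be made secret as well. The central
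step, in Section 3.2 of that paper, applies one fixed measurement to successive
blocks of $m$ outputs. This turns the legal link into a classical one and keeps
the secrecy capacity positive. They take $m=\log n$ for code length $n$, and
they point out that the single-letter measurement of \cite{AB} does not provide
security. We determine how far the block length in such a reduction can be
lowered.

Some bounds of this kind are available when there is no jammer. The pinching
argument of \cite{HP} loses up to $d\log(m+1)$ bits of relative entropy in
output dimension $d$. For single-letter secrecy rate $c$ it shows that blocks
of length of order $(d/c)\log(d/c)$ suffice. For pure-state channels without
secrecy, the bound of \cite{CGZ} reaches a given fraction of the capacity at a
block length proportional to the dispersion divided by the squared capacity.
The closest negative result is due to Zhu and Wang \cite[Proposition 3]{ZW2}.
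They give a product of two channels with positive private capacity, for which
decoders with positive partial transpose (PPT) across the two factors achieve
no private rate. In their example a joint measurement of two outputs suffices.

We prove the following. Here $c>0$ is a lower bound on the first term of the
secrecy capacity formula, and the legal link is not symmetrizable.
\begin{itemize}
\item For every $m$ there is a qubit channel with $c=1/(500m)$ on which blocks
of $m$ outputs give no positive secrecy rate. This holds even with unlimited
classical communication between the blocks (Theorem \ref{lower}).
\item Blocks of $m>(\log_2 e)/c$ outputs always give a positive secrecy rate,
if a measurement may depend on earlier outcomes (Corollary \ref{law}). In
particular, no joint measurement is needed once $c$ exceeds
$\log_2 e\approx1.443$.
\item If the measurements are fixed in advance, as in \cite{BCDN}, then for
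every $m$ and every $c$ there is a channel on which the jammer defeats all of
them (Theorem \ref{fixed}). This cannot happen without a jammer.
\item For every $m$ there are channels of arbitrarily large secrecy capacity on
which blocks of $m$ outputs give no positive secrecy rate (Theorem
\ref{regular}). Hence the capacity cannot take the place of $c$.
\end{itemize}
The first two statements fix the worst-case block length for small $c$ up to a
universal factor. We do not determine the best factor. Our positive results
concern the existence of a positive rate and not its size.

Section \ref{defs} contains the definitions and the coding theorems that we
quote. The lower bound and the matching upper bound are proved in Section
\ref{size}. In Section \ref{further} we examine the assumptions of the upper
bound.

\section{Basic Definitions and Receiver Scenarios}\label{defs}

All alphabets, state sets, and sets of measurement outcomes are finite. All
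Hilbert spaces are finite-dimensional and carry a fixed basis, to which
transposes refer. We write $P(\A)$ for the distributions on $\A$ and
$\mathcal S(H)$ for the density operators on $H$. The von Neumann entropy, the
relative entropy, the Holevo quantity, and the binary entropy are denoted by
$S$, $D(\cdot\|\cdot)$, $\chi$, and $h$. They are measured in bits unless we
say otherwise, and $\log$ has base $2$.

\begin{definition}
An \textbf{arbitrarily varying classical-quantum wiretap channel} is a family
$\WW=\{(W_t,V_t):t\in\theta\}$ of maps $W_t:\A\to\mathcal S(H)$ to the legal
receiver and $V_t:\A\to\mathcal S(H')$ to the eavesdropper. They are extended
linearly to $P(\A)$. We put $W_{t^n}=W_{t_1}\otimes\dots\otimes W_{t_n}$,
likewise for $V$, and $W_q=\sum_{t^n}q(t^n)W_{t^n}$ for $q\in P(\theta^n)$.
The legal link is \textbf{symmetrizable} if there are
$\tau(\cdot|a)\in P(\theta)$ with
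\[\sum_t\tau(t|a')W_t(a)=\sum_t\tau(t|a)W_t(a')\qquad\text{for all }a,a'\in\A.\]
If $|\theta|=1$ we speak of a channel $(W,V)$ \textbf{without jammer}.
\end{definition}

\begin{definition}
An $(n,J_n)$ \textbf{code} has a stochastic encoder $E(\cdot|j)\in P(\A^n)$,
$j=1,\dots,J_n$, and a decoder, which is a POVM $\{D_j\}$ on $H^{\otimes n}$.
Its error under $t^n$ is $1-J_n^{-1}\sum_j\tr(W_{t^n}(E(\cdot|j))D_j)$. Its
leakage under $t^n$ is the Holevo quantity of the equiprobable states
$V_{t^n}(E(\cdot|j))$. The \textbf{secrecy capacity} $C_s(\WW)$ is the supremum
of $\liminf_n\frac1n\log J_n$ over sequences of codes whose error and leakage
tend to zero uniformly in $t^n$.
\end{definition}

\begin{definition}
A decoder is \textbf{$m$-local} if it cuts the outputs into consecutive blocks
of at most $m$ systems, measures these one after another, and decides, possibly
at random, on the basis of the outcomes. The POVM on a block may depend on
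earlier outcomes. If no POVM does, the decoder is \textbf{$m$-fixed}.

A decoder is \textbf{$m$-PPT} if $\{1,\dots,n\}$ has a partition into blocks of
size at most $m$ such that every $D_j$ stays positive semidefinite when any
union of blocks is transposed.

The secrecy capacities under these restrictions are $\Cloc(\WW,m)$,
$\Cfix(\WW,m)$, and $\Cppt(\WW,m)$. The eavesdropper is never restricted.
\end{definition}

Local operations on the blocks and classical communication between them produce
operators $D_j$ which are sums of products of positive operators. Such decoders
are $m$-PPT. In particular,
\[\Cfix(\WW,m)\le\Cloc(\WW,m)\le\Cppt(\WW,m)\le C_s(\WW).\]

An ensemble on $\A^m$ is a random variable $U$ together with distributions
$p_u\in P(\A^m)$. Let $\chi(U;B_q)$ and $\chi(U;Z_{t^m})$ be the Holevo
quantities of the states $W_q(p_u)$ and $V_{t^m}(p_u)$. We define
\[\Gamma_m(\WW):=\sup_U\Bigl(\min_{q\in P(\theta^m)}\chi(U;B_q)
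-\max_{t^m\in\theta^m}\chi(U;Z_{t^m})\Bigr)\]
and call $\Gamma_1(\WW)$ the \textbf{single-letter secrecy rate}. We have
\begin{equation}\label{super}
\Gamma_m(\WW)\ge m\,\Gamma_1(\WW).
\end{equation}
Indeed, take $m$ independent copies of an ensemble on $\A$. The eavesdropper's
term is additive. By the chain rule and data processing, the receiver's term is
at least $\sum_i\chi(U;B_{q_i})$, where the $q_i$ are the marginals of $q$.

We use the following known results.

\begin{theorem}\label{known}
1) (\cite{BCDN1,BCDN2}) For $0<R<\Gamma_1(\WW)$ there are random $(n,J_n)$
codes with $\frac1n\log J_n\to R$ whose expected error and expected leakage
tend to zero uniformly in $t^n$. If the legal link is not symmetrizable, then
$C_s(\WW)\ge\Gamma_1(\WW)$.

2) (\cite{De,CWY}) Without jammer, $C_s\ge\Gamma_m/m$ for every $m$.

3) (\cite{CN}) A classical arbitrarily varying channel which is not
symmetrizable has positive capacity for deterministic codes and average error.
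\end{theorem}

\section{The Size of the Joint Measurement}\label{size}

\subsection{A Qubit Channel Which Needs Large Blocks}

We begin with a criterion for $\Cppt=0$. It asks that the eavesdropper can
imitate each observable of one block without increasing its second moment.
Comparisons of this kind were used in \cite{ZW1} to prove that a private
capacity vanishes; see also \cite{Hi}. Here the comparison must hold up to a
prescribed length only, since the capacity is to stay positive.

\begin{lemma}\label{estim}
Let $(W,V)$ be a channel without jammer such that all $W(a)$ are real matrices
and $V$ is classical with output alphabet $\mathbf Z$. Suppose that for each
$k\le m$ there is a linear map $\Phi_k$ from the real symmetric matrices on
$H^{\otimes k}$ to the real functions on $\mathbf Z^k$ with $\Phi_k(\id)=1$ and
\begin{equation}\label{moment}
\Ex\bigl[\Phi_k(X)^2\bigm|a^k\bigr]\le\tr\bigl(W^{\otimes k}(a^k)X^2\bigr)
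\qquad\text{for all }X\text{ and }a^k\in\A^k.
\end{equation}
Here the expectation is over $V^{\otimes k}(a^k)$. If a code with an $m$-PPT
decoder has error $\epsilon$, then the eavesdropper can decode it with error at
most $4\epsilon$. Consequently $\Cppt((W,V),m)=0$.
\end{lemma}

\begin{proof}
Let $X_j$ be the average of the partial transposes of $D_j$ over all unions of
blocks. Then $\{X_j\}$ is a POVM. It has the same statistics as $\{D_j\}$,
because $W^{\otimes n}(a^n)$ is invariant under partial transposes. Each $X_j$
is Hermitian and invariant under the transpose of every block. So it is real
and lies in the tensor product of the spaces of real symmetric matrices of the
blocks. On this space let $\Phi$ be the tensor product of the maps $\Phi_k$.

On the real symmetric matrices of one block, consider the bilinear forms
\[(X,Y)\mapsto\Ex[\Phi_k(X)\Phi_k(Y)|a^k],\qquad
(X,Y)\mapsto\tr(W^{\otimes k}(a^k)XY).\]
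Both are symmetric and positive semidefinite. For the symmetry of the second we
use that all three matrices are symmetric. An inequality between positive
semidefinite forms is preserved by tensor products. Therefore (\ref{moment})
holds for $\Phi$ and every $a^n$.

Put $g_j=\Phi(X_j)$. Since $\Phi(\id)=1$ and $0\le X_i\le\id$, we get
\[\Ex\Bigl[(1-g_j)^2+\sum_{i\ne j}g_i^2\Bigm|a^n\Bigr]
\le2\tr\bigl(W^{\otimes n}(a^n)(\id-X_j)\bigr).\]
The eavesdropper outputs an index which maximizes $g_i$. If $g_i\ge g_j$ for
some $i\ne j$, then $(1-g_j)^2+g_i^2\ge\frac12$. By Markov's inequality,
averaged over $j$ and $E(\cdot|j)$, the error is at most $4\epsilon$. By Fano's
inequality the leakage is at least $(1-4\epsilon)\log J_n-1$.
\end{proof}

\begin{theorem}\label{lower}
Let $m\ge1$ and put $\alpha=\frac16$, $\beta=\frac1{6m}$,
$\gamma=\alpha+\frac\beta{25}$. For $a,z\in\{1,-1\}$ define
\[W(a)=\frac12\begin{pmatrix}1+a\sqrt\alpha&\sqrt\beta\\
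\sqrt\beta&1-a\sqrt\alpha\end{pmatrix},\qquad
V(z|a)=\frac{1+az\sqrt\gamma}2.\]
This channel without jammer satisfies
\[C_s(W,V)\ge\Gamma_1(W,V)>\frac1{500m}\qquad\text{and}\qquad
\Cppt((W,V),m)=0.\]
\end{theorem}

\begin{proof}
We write $r=\alpha+\beta$, $\kappa=\gamma/(1-\gamma)$, and
$W(a)=\overline W+a\Delta$ with
$\Delta=\frac12\sqrt\alpha\,\mathrm{diag}(1,-1)$.

\step{i) The Single-Letter Secrecy Rate}
A qubit state whose Bloch vector has squared length $y$ has entropy
$\ln2-G(y)$ nats, where
\[G(y)=\sum_{k\ge1}\frac{y^k}{2k(2k-1)}.\]
The uniform input thus gives
$\Gamma_1\ln2\ge G(\alpha+\beta)-G(\beta)-G(\gamma)$. Every term of the series
for $G(\alpha+\beta)-G(\alpha)-G(\beta)$ is non-negative. From $k=2,3$ we get
\[G(\alpha+\beta)-G(\alpha)-G(\beta)
\ge\Bigl(\frac\alpha6+\frac{\alpha^2}{10}\Bigr)\beta>0.0305\,\beta.\]
For $y\le\gamma\le\frac{13}{75}$ we have
$G'(y)\le\frac12+\frac y{6(1-y)}<0.535$. Hence
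$G(\gamma)-G(\alpha)<0.0214\,\beta$, and
$\Gamma_1>0.009\,\beta/\ln2>1/(500m)$.

\step{ii) The Eavesdropper's Estimator}
Let $N(z)=\overline W+z\Delta/\sqrt\gamma$. For $k\le m$ we define
\[\Phi_k(X)(z^k)=\tr\bigl(X\,N(z_1)\otimes\dots\otimes N(z_k)\bigr).\]
Then $\Phi_k(\id)=1$. Fix $a^k$ and let $\rho=W^{\otimes k}(a^k)$. We have
$N(z_i)=W(a_i)+\xi_i\Delta$, where the $\xi_i=z_i/\sqrt\gamma-a_i$ are
independent with mean $0$ and variance $1/\kappa$. For $I\subset\{1,\dots,k\}$
let $\Delta_I$ be the tensor product with $\Delta$ at the positions in $I$ and
$W(a_i)$ elsewhere. Expanding the product gives
\begin{equation}\label{expand}
\Ex\bigl[\Phi_k(X)^2\bigm|a^k\bigr]=\sum_I\kappa^{-|I|}(\tr\Delta_IX)^2.
\end{equation}

Consider the inner product $\langle X,Y\rangle=\frac12\tr\rho(XY+YX)$. Let
$L_I$ solve $\frac12(\rho L_I+L_I\rho)=\Delta_I$, so that
$\langle L_I,X\rangle=\tr\Delta_IX$. The operator $L_I$ is the identity outside
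$I$. On $I$ it has the entries $2(\Delta^{\otimes I})_{uv}/(\mu_u+\mu_v)$ in a
real product eigenbasis of $\bigotimes_{i\in I}W(a_i)$ with eigenvalues
$\mu_u$. If $I\not\subset I'$, then $\tr\Delta_IL_{I'}=0$, because
$\tr\Delta=0$. By symmetry the $L_I$ are pairwise orthogonal. Bessel's
inequality gives
\[\sum_I\frac{(\tr\Delta_IX)^2}{\langle L_I,L_I\rangle}\le\tr\rho X^2.\]
In view of (\ref{expand}) and Lemma \ref{estim}, it remains to prove that
\begin{equation}\label{goal}
\langle L_I,L_I\rangle
=\sum_{u,v}\frac{2(\Delta^{\otimes I})_{uv}^2}{\mu_u+\mu_v}\le\kappa^{|I|}
\qquad\text{for }|I|\le m.
\end{equation}

\step{iii) Reduction to the Moments of One Random Variable}
Let $T$ have the density $1/\cosh(\pi x)$ on $\mathbb R$. Its characteristic
function is $\Ex e^{i\omega T}=1/\cosh(\omega/2)$. Hence
\[\frac2{\mu+\nu}=\frac{\Ex(\mu/\nu)^{iT}}{\sqrt{\mu\nu}}
\qquad\text{for }\mu,\nu>0.\]
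When we insert this into (\ref{goal}), the sum under the expectation factorizes
over the positions. For both values of $a$, the state $W(a)$ has the
eigenvalues $\mu_\pm=\frac12(1\pm\sqrt r)$. In its eigenbasis the squared
diagonal entries of $\Delta$ are $\alpha^2/(4r)$, and the squared off-diagonal
entries are $\alpha\beta/(4r)$. With $\omega=\ln(\mu_+/\mu_-)$ and
$s=\sqrt{1-r}$ we obtain
\[\langle L_I,L_I\rangle=\Ex F^{|I|},\qquad
F=\frac{\alpha^2}{rs^2}+\frac{\alpha\beta}{rs}\cos\omega T.\]
Here $F>0$, since $\beta\le\alpha$. By the monotonicity of $L^p$ norms,
(\ref{goal}) follows from $(\Ex F^m)^{1/m}\le\kappa$.

\step{iv) The Moment Bound}
The characteristic function gives $\Ex\cos\omega T=s$ and
$\Ex\cos^2\omega T=1/(1+r)$. Therefore
\[\Ex F=\frac{\alpha(1-\beta)}{1-r}
=\frac\alpha{1-\alpha}\Bigl(1+\frac{\alpha\beta}{1-r}\Bigr),\qquad
Y:=\frac F{\Ex F}-1=\frac{\beta s\,(\cos\omega T-s)}{r(1-\beta)}.\]
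Using $r=(1-s)(1+s)$ and $1-r\le1-2\beta\le(1-\beta)^2$, we find
\[-1<Y\le\frac\beta{2(1-\beta)},\qquad
\Ex Y^2=\frac{\beta^2(1-r)}{(1-\beta)^2(1+r)}\le\frac{\beta^2}{1+\alpha}.\]
For $m\ge2$ we have
$(1+\frac\beta{2(1-\beta)})^{m-2}\le e^{\alpha/2}\le1+\alpha$. Taylor's formula
and $\Ex Y=0$ then give $\Ex(1+Y)^m\le1+\binom m2\beta^2$. This also holds for
$m=1$. Taking the $m$-th root yields
\[(\Ex F^m)^{1/m}\le\frac\alpha{1-\alpha}\Bigl(1+\frac{\alpha\beta}{1-r}\Bigr)
\Bigl(1+\frac{\alpha\beta}2\Bigl(1-\frac1m\Bigr)\Bigr).\]
By convexity, $\frac1{1-r}=\frac6{5-1/m}\le1.2+\frac{0.3}m$. So the product of
the last two factors is at most
$1+\alpha\beta(1.7-\frac{0.2}m+\frac1{48m})\le1+1.7\,\alpha\beta$. On the other
hand, the convexity of $y/(1-y)$ gives
\[\kappa\ge\frac\alpha{1-\alpha}+\frac\beta{25(1-\alpha)^2}
=\frac\alpha{1-\alpha}\,(1+1.728\,\alpha\beta).\]
This proves (\ref{goal}).
\end{proof}

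\subsection{Secure Message Transmission With Small Blocks}

We now show that the order $1/m$ in Theorem \ref{lower} cannot be improved, in
any dimension and with any jammer. We do not try to preserve the receiver's
information in a single measurement. A positive rate only requires an advantage
for one weak signal, as in the local description of the less noisy order in
\cite{MP}. We may therefore use a different measurement at each point of a
segment of input distributions and add up the local losses. The total loss
turns out to be at most one nat.

\begin{theorem}\label{upper}
Let the legal link of $\WW$ be not symmetrizable. Suppose that for all
$q,r\in P(\theta)$ there are $p,p'\in P(\A)$ for which all relative entropies
below are finite and
\begin{equation}\label{adv}
D\bigl(W_q(p)\|W_q(p')\bigr)-\sum_tr(t)D\bigl(V_t(p)\|V_t(p')\bigr)>\log e.
\end{equation}
Then $\Cloc(\WW,1)>0$. Without jammer, a positive secrecy rate is achieved by
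applying the same two-outcome projective measurement to every output.
\end{theorem}

\begin{proof}
In steps i) to iii) we use nats, so the right side of (\ref{adv}) becomes $1$.

\step{i) Binary Tests Lose at Most One Nat}
For states $\rho,\sigma$, a projector $\Pi$, and $0<\lambda<1$ we put
$\rho_\lambda=\lambda\rho+(1-\lambda)\sigma$ and
\begin{align*}
\mathcal F(\lambda;\rho,\sigma)&=-\frac{d^2}{d\lambda^2}S(\rho_\lambda),\\
\mathrm{err}(\lambda,\Pi)&=\lambda\tr\rho(\id-\Pi)+(1-\lambda)\tr\sigma\Pi,\\
\mathcal K(\lambda,\Pi;\rho,\sigma)
&=\frac{\lambda(1-\lambda)-\mathrm{err}(\lambda,\Pi)}{\lambda^2(1-\lambda)^2}.
\end{align*}
The function $\mathcal F$ is non-negative and continuous in $\lambda$, since
the support of $\rho_\lambda$ is constant. If $D(\rho\|\sigma)$ is finite, then
$D(\rho_\lambda\|\sigma)$ vanishes at $\lambda=0$ together with its first
derivative, and its second derivative is $\mathcal F$. Thus
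\begin{equation}\label{taylor}
\int_0^1(1-\lambda)\mathcal F(\lambda;\rho,\sigma)\,d\lambda=D(\rho\|\sigma).
\end{equation}

Let $\mu,\nu\in P(\{0,1\})$ be the outcome distributions of the test $\Pi$ on
$\rho$ and $\sigma$, where the outcome $1$ belongs to $\Pi$. We claim that
\begin{equation}\label{linear}
\mathcal F(\lambda;\mu,\nu)\ge\mathcal K(\lambda,\Pi;\rho,\sigma).
\end{equation}
Let $\xi$ be a bit with $\Pr(\xi=1)=\lambda$. Let $Y$ have the distribution
$\mu$ if $\xi=1$ and $\nu$ otherwise. By Bayes' rule,
\[\mathrm{Var}\,\Ex[\xi|Y]=\lambda^2(1-\lambda)^2
\sum_y\frac{(\mu(y)-\nu(y))^2}{\lambda\mu(y)+(1-\lambda)\nu(y)}
=\lambda^2(1-\lambda)^2\mathcal F(\lambda;\mu,\nu).\]
The number $\lambda(1-\lambda)-\mathrm{Var}\,\Ex[\xi|Y]$ is the least mean
square error in estimating $\xi$ from $Y$. So it is at most
$\Ex(\xi-Y)^2=\mathrm{err}(\lambda,\Pi)$, which is (\ref{linear}).

\begin{lemma}[Frenkel's Formula, cf.\ \cite{Fr} and \cite{HT}]\label{frenkel}
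If $D(\rho\|\sigma)$ is finite, then in nats
\[D(\rho\|\sigma)=\int_1^\infty\Bigl(\frac{\tr(\rho-x\sigma)_+}x
+\frac{\tr(\sigma-x\rho)_+}{x^2}\Bigr)dx.\]
\end{lemma}
The formula was found in \cite{Fr}, and this form of it appears in \cite{HT}.

For $\lambda\le\frac12$ and $x=(1-\lambda)/\lambda$ we have
$\min_\Pi\mathrm{err}(\lambda,\Pi)=\lambda(1-\tr(\rho-x\sigma)_+)$. For
$\lambda\ge\frac12$ and $x=\lambda/(1-\lambda)$ the minimum equals
$(1-\lambda)(1-\tr(\sigma-x\rho)_+)$. With these substitutions Lemma
\ref{frenkel} reads
\[D(\rho\|\sigma)=\int_0^1
\frac{\min(\lambda,1-\lambda)-\min_\Pi\mathrm{err}(\lambda,\Pi)}
{\lambda^2(1-\lambda)}\,d\lambda.\]
Furthermore,
\[\int_0^1\frac{\min(\lambda,1-\lambda)-\lambda(1-\lambda)}{\lambda^2(1-\lambda)}
\,d\lambda=\int_0^{1/2}\frac{d\lambda}{1-\lambda}
+\int_{1/2}^1\frac{1-\lambda}{\lambda^2}\,d\lambda=1.\]
Subtracting, we obtain
\begin{equation}\label{onenat}
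\int_0^1(1-\lambda)\max_\Pi\mathcal K(\lambda,\Pi;\rho,\sigma)\,d\lambda
=D(\rho\|\sigma)-1.
\end{equation}

\step{ii) A Random Test Which Works Against Every State}
We call $s=(p,p',\lambda,\Pi)$ a mode and define
\[\phi_s(q,r)=\mathcal K\bigl(\lambda,\Pi;W_q(p),W_q(p')\bigr)
-\sum_tr(t)\mathcal F\bigl(\lambda;V_t(p),V_t(p')\bigr).\]
This is an affine function of $(q,r)$. By (\ref{adv}), (\ref{taylor}), and
(\ref{onenat}), every $(q,r)$ has a mode with $\phi_s(q,r)>0$. Since
$P(\theta)\times P(\theta)$ is compact, finitely many modes suffice for all
$(q,r)$. The minimax theorem gives a distribution $\pi$ on these modes and a
$\delta>0$ such that
\begin{equation}\label{minimax}
\sum_s\pi(s)\phi_s(q,r)\ge2\delta\qquad\text{for all }q,r\in P(\theta).
\end{equation}

\step{iii) An Auxiliary Channel With a Classical Legal Link}
For small $\varepsilon>0$ we define a channel $\WW'$ with input $v\in\{1,-1\}$
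and state set $\theta$. It draws a mode $s=(p,p',\lambda,\Pi)$ from $\pi$ and
feeds $\WW$ with a letter of distribution
$(\lambda+v\varepsilon)p+(1-\lambda-v\varepsilon)p'$. The legal receiver
obtains $s$ and the outcome of the test $\Pi$. The eavesdropper obtains $s$ and
the output of $V_t$.

For any two states we have
\[S(\rho_\lambda)-\frac{S(\rho_{\lambda+\varepsilon})
+S(\rho_{\lambda-\varepsilon})}2
=\frac12\int_{-\varepsilon}^\varepsilon(\varepsilon-|y|)
\mathcal F(\lambda+y;\rho,\sigma)\,dy.\]
Let $v$ be uniform, and let $s+y$ denote the mode $s$ with $\lambda$ replaced
by $\lambda+y$. By (\ref{linear}), the receiver's information under $q$ minus
the eavesdropper's information under $t$ is at least
\[\frac12\int_{-\varepsilon}^\varepsilon(\varepsilon-|y|)
\sum_s\pi(s)\phi_{s+y}(q,r_t)\,dy,\]
where $r_t$ is the point mass at $t$. The sum is continuous in $y$ near $0$,
uniformly in $q$ and $t$. By (\ref{minimax}) we get
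$\Gamma_1(\WW')\ge\varepsilon^2\delta/2>0$ for small $\varepsilon$.

Without jammer one mode suffices, and Theorem \ref{known}, 2) for $\WW'$ proves
the last claim.

\step{iv) A Code Without Common Randomness}
We use Ahlswede's elimination technique \cite{Ahl}. Theorem \ref{known}, 1)
gives random codes of positive rate for $\WW'$. Their decoders may be taken to
be classical. We add the sequence $s^n$ of modes to the common randomness. Each
realization is then a code for $\WW$ whose decoder measures the outputs one by
one. The expected error is unchanged. So is the expected leakage, because $s^n$
is independent of the message and was part of the eavesdropper's output.

Draw $n^4$ such codes independently. Errors lie in $[0,1]$ and leakages in
$[0,n\log\dim H']$. For fixed $t^n$, Hoeffding's inequality shows that either
sample mean exceeds its expectation by $n^{-1/4}$ only with probability
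$\exp(-\Omega(n^{3/2}))$. There are $|\theta|^n$ state sequences. Hence there
exist codes $\mathcal C_1,\dots,\mathcal C_{n^4}$ whose mean error and mean
leakage vanish uniformly in $t^n$.

As in \cite{AB}, take a POVM on $H$ whose elements span the Hermitian
operators. It acts injectively on states, so it turns the legal link into a
classical channel which is not symmetrizable. By Theorem \ref{known}, 3), a
uniform index $i\in\{1,\dots,n^4\}$ can be sent over this channel in
$O(\log n)$ uses with vanishing error.

The sender draws $i$, transmits it in this way, and then uses $\mathcal C_i$.
The receiver decodes $i$ and applies the decoder of $\mathcal C_i$. This is a
$1$-local decoder. Its error is at most the error for $i$ plus the mean error
of the $\mathcal C_i$. Handing $i$ to the eavesdropper shows that the leakage
is at most the mean leakage of the $\mathcal C_i$. The remaining code lengths
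are reached by padding with a fixed letter.
\end{proof}

\begin{remark}
The index $i$ in step iv) is not part of the message and is not kept secret.
The resulting code sends $O(\log n)$ secret bits in $O(\log n)$ channel uses.
This is the task of the first part of the code word in \cite{BCDN}.
\end{remark}

For $c>0$ let $m^*(c)$ be the least $m$ such that $\Cloc(\WW,m)>0$ for every
$\WW$ with a non-symmetrizable legal link and $\Gamma_1(\WW)\ge c$. We can now
state our main result.

\begin{corollary}\label{law}
If the legal link is not symmetrizable and $\Gamma_m(\WW)>\log e$, then
$\Cloc(\WW,m)>0$. Without jammer we also have $\Cfix(\WW,m)>0$. Moreover,
\[\frac1{500\,c}<m^*(c)\le\frac{\log e}c+1\qquad\text{for all }c>0.\]
The same bounds hold if $m^*$ is defined with $m$-PPT decoders.
\end{corollary}

\begin{proof}
Regard $m$ uses of $\WW$ as one use of a channel with state set $\theta^m$. Its
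legal link is not symmetrizable, for otherwise fixing the last $m-1$ inputs and
tracing out their outputs would symmetrize $\{W_t\}$. Choose an ensemble whose
value in the definition of $\Gamma_m$ exceeds $\log e$, and let $\bar p$ be its
average input distribution. A Holevo quantity is the mean relative entropy to
the average state. Hence for all $q,r\in P(\theta^m)$ there is a $u$ of
positive probability such that (\ref{adv}) holds with $p=p_u$ and $p'=\bar p$.
Theorem \ref{upper} gives the first two claims, and (\ref{super}) then gives
the upper bound on $m^*(c)$.

If $m\le1/(500c)$, the channel of Theorem \ref{lower} has $\Gamma_1>c$ and
$\Cppt((W,V),m)=0$. Its legal link is not symmetrizable, as $W(1)\ne W(-1)$.
\end{proof}

\section{Further Notes on the Assumptions}\label{further}

\subsection{Measurements Which Are Known to the Jammer}

In the proof of Theorem \ref{upper} the jammer does not know which test is
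applied to which output. We now show that this is essential. The construction
uses random states, as in information locking \cite{HLSW}. Whatever measurement
the receiver chooses, the jammer can erase a quarter of the alphabet so that
this measurement learns almost nothing about the remaining letters.

\begin{theorem}\label{fixed}
Let $m$ and $k$ be positive integers with $2^k\ge3m(48m)^{2m}$. There is a
channel $\WW$ with a non-symmetrizable legal link and a classical eavesdropper
such that
\[C_s(\WW)\ge\Gamma_1(\WW)\ge\frac k4\ge\frac{\log|\A|}{48m},\qquad
\Cloc(\WW,1)>0,\qquad\Cfix(\WW,m)=0.\]
\end{theorem}

\begin{proof}
Put $r=2^k$, $d=r^2$, $L=d^{4m}r^2$, and $\eta=1/(48m)$. Note that $k\ge8$.

\step{i) Definition of the Channel}
Let $|\A|=4L$, so that $\log|\A|=8mk+2k+2\le12mk$. Let $\theta$ consist of the
subsets of $\A$ with at most $L$ elements. In every state the eavesdropper
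obtains the input letter with probability $\eta$, and an erasure symbol
otherwise.

Let $\sigma$ be a projector of rank $r$ on $\mathbb C^d$, divided by $r$. Let
$f=(f(a))_{a\in\A}$ be independent uniform elements of the Clifford group on
$2k$ qubits. We put $\rho_a^f=f(a)\sigma f(a)^\dagger$ and $\rho_*^f=\id/d$,
and we define
\[W_t(a)=\begin{cases}
\Ex_f\,|f\rangle\langle f|\otimes\rho_a^f&\text{if }a\notin t,\\
\Ex_f\,|f\rangle\langle f|\otimes\rho_*^f&\text{if }a\in t.\end{cases}\]
The Clifford group is a unitary 2-design \cite{DLT}. With the swap operator
$\mathbb F$ this gives $\Ex\rho_a^f=\id/d$ and
\begin{equation}\label{design}
\Ex\,\rho_a^f\otimes\rho_a^f=d^{-2}(b_0\,\id+b_1\mathbb F),\qquad
0\le b_0\le1,\quad0\le b_1\le1/r.
\end{equation}
Explicitly, $b_0=\frac{d^2-d/r}{d^2-1}$ and $b_1=\frac{d^2/r-d}{d^2-1}$. For
$\rho_*^f$, (\ref{design}) holds with $b_0=1$ and $b_1=0$.

\step{ii) The Secrecy Capacity Is Large}
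Suppose that $\tau$ symmetrizes the legal link, and let $a\ne a'$. Then
\[\tau(\{t:a\notin t\}|a')\,(\rho_a^f-\id/d)
=\tau(\{t:a'\notin t\}|a)\,(\rho_{a'}^f-\id/d)\qquad\text{for all }f.\]
Averaging over $f(a')$ gives $\tau(\{t:a\notin t\}|a')=0$. So $\tau(\cdot|a')$
is supported on sets which contain every $a\ne a'$. This is impossible, since
$4L-1>L$.

Take the uniform input, fix $q\in P(\theta)$, and let $q_a$ be the probability
that $a\in t$. The mean of the $q_a$ is at most $\frac14$. Given $f$, the
output is $\omega_a=(1-q_a)\rho_a^f+q_a\id/d$, and $S(\omega_a)\le1+k+kq_a$.
The $\omega_a$ are independent with expectation $\id/d$. Their mean
$\bar\omega$ therefore satisfies $\Ex\tr\bar\omega^2\le1/d+1/|\A|\le2/d$. Hence
$\Ex S(\bar\omega)\ge-\log\Ex\tr\bar\omega^2\ge2k-1$, and the receiver's Holevo
quantity is at least $\frac34k-2$. The eavesdropper's is
$\eta\log|\A|\le k/4$. Thus $\Gamma_1\ge k/2-2\ge k/4>\log e$. Theorem
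\ref{known} and Corollary \ref{law} give the first two claims.

\step{iii) A Measurement Sees Few Disjoint Words}
Fix a POVM on a block of $\ell\le m$ outputs. Given the classical part
$f=(f_1,\dots,f_\ell)$, it acts as a POVM $\{M_y^f\}_y$ on
$(\mathbb C^d)^{\otimes\ell}$. We omit zero elements. For a word
$x\in(\A\cup\{*\})^\ell$ let $Q_x$ be the joint distribution of $(f,y)$ on the
state $\bigotimes_i\rho_{x_i}^{f_i}$. We write $Q_*$ for the word
$(*,\dots,*)$, and we put
$\delta_x^f=\bigotimes_i\rho_{x_i}^{f_i}-\id/d^\ell$. By the Cauchy--Schwarz
inequality,
\begin{equation}\label{chisq}
\|Q_x-Q_*\|_1^2\le\Ex_f\sum_y
\frac{(\tr M_y^f\delta_x^f)^2}{d^{-\ell}\tr M_y^f}.
\end{equation}
We call $x$ visible if $\|Q_x-Q_*\|_1^2>3m/r$. We call two words disjoint if
there is no position at which they carry the same letter of $\A$. We claim that
there are no $L$ pairwise disjoint visible words.

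Let $\mathcal X$ be a set of $L$ pairwise disjoint words. Then the
$\delta_x^f$, $x\in\mathcal X$, are independent, and their Hilbert--Schmidt
norms are at most $1$. The operator
$\Sigma^f=\frac1L\sum_{x\in\mathcal X}\delta_x^f\otimes\delta_x^f$ and its
expectation $\Sigma$ therefore satisfy $\Ex\|\Sigma^f-\Sigma\|_2\le L^{-1/2}$.

Let $M\ge0$. The trace of $M\otimes M$ against the swap of a set of positions
is the trace of the square of a partial trace of $M$. So it lies in
$[0,(\tr M)^2]$. By (\ref{design}) and $m\le r$,
\[\tr(M\otimes M)\Sigma\le(d^{-\ell}\tr M)^2\bigl((1+1/r)^\ell-1\bigr)
\le(d^{-\ell}\tr M)^2\,\frac{2m}r.\]
Since $\|M\otimes M\|_2\le(\tr M)^2$, it follows for every $f$ and every
$M\ge0$ that
\[\frac1L\sum_{x\in\mathcal X}(\tr M\delta_x^f)^2\le(d^{-\ell}\tr M)^2
\Bigl(\frac{2m}r+d^{2\ell}\|\Sigma^f-\Sigma\|_2\Bigr).\]
We insert this into (\ref{chisq}) and use $\sum_yd^{-\ell}\tr M_y^f=1$. The
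mean of $\|Q_x-Q_*\|_1^2$ over $\mathcal X$ is then at most
$2m/r+d^{2m}L^{-1/2}\le3m/r$. This proves the claim.

\step{iv) The Jamming Attack}
The jammer chooses a maximal family of pairwise disjoint visible words. As the
state $t_i$ he takes the set of letters of $\A$ which occur in this family at
position $i$. By iii) we have $t_i\in\theta$. Under $t^\ell$ the input $a^\ell$
produces $Q_x$, where $x_i=*$ if $a_i\in t_i$ and $x_i=a_i$ otherwise. This
word is disjoint from all members of the family. It is not itself a member,
because a visible word contains a letter of $\A$ and so is not disjoint from
itself. By maximality $x$ is not visible, that is,
$\|Q_x-Q_*\|_1\le\sqrt{3m/r}\le\eta^m$.

We use two facts about classical channels, both of which can be found in
\cite{PW}. First, if any two output distributions of a channel $X\to Y$ have
total variation distance at most $\zeta$, then $I(U;Y)\le\zeta I(U;X)$ for all
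Markov chains $U\to X\to Y$. For the measured block, with outcome $Y$ and
eavesdropper's output $Z^\ell$, this gives
\[I(U;Y)\le\eta^mI(U;A^\ell)\le I(U;Z^\ell)\qquad\text{for all }U.\]
The last step holds because with probability $\eta^\ell$ nothing is erased.
Thus the eavesdropper's channel is less noisy than the measured one. Second,
the less noisy order is preserved by products of channels.

Given a code with an $m$-fixed decoder, the jammer treats every block in this
way. The leakage is then at least the mutual information between the message
and all outcomes. If the error is $\epsilon$, this is at least
$(1-\epsilon)\log J_n-1$ by Fano's inequality. Hence $\Cfix(\WW,m)=0$.
\end{proof}

\subsection{Two More Examples}

Our next example shows that the threshold in Theorem \ref{upper} is exact. This
concerns condition (\ref{adv}). We do not claim that $\log e$ is also the best
threshold for $\Gamma_m$.

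\begin{theorem}\label{sharp}
For every $\zeta>0$ there is a channel $(W,V)$ without jammer, with
$\A=\{0,1\}$ and a classical eavesdropper, such that $\Cppt((W,V),1)=0$ and
\[D\bigl(W(1)\|W(0)\bigr)-D\bigl(V(1)\|V(0)\bigr)>\log e-\zeta,\]
where both relative entropies are finite.
\end{theorem}

\begin{proof}
Let $d\ge1$ and $0<\varepsilon<\frac12$. For $k=1,\dots,d$ put
\[s_k=\varepsilon^{2k},\qquad w_k=\frac{s_k}{(d-k+1)(1+d\varepsilon)^2}.\]
Let $s_0=1-\sum_{k\ge1}s_k$, $w_0=1$, and $w=\sum_{k\ge1}w_k$. On
$\mathbb C^{d+1}$ let $W(0)=\mathrm{diag}(s_0,\dots,s_d)$, and let $W(1)$ be
the pure state $d^{-1/2}\sum_{k=1}^d|k\rangle$. Let $V(k|0)=w_k/(1+w)$ for
$k=0,\dots,d$, and let $V(1)$ be uniform on $\{1,\dots,d\}$. The difference of
the relative entropies is
\[\frac1d\sum_{k=1}^d\log\frac{d\,w_k}{(1+w)s_k}.\]
As $\varepsilon\to0$ it tends to $\frac1d\log(d^d/d!)$, and this tends to
$\log e$ as $d\to\infty$.

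We apply Lemma \ref{estim} with $m=1$. For a real symmetric $X$ we define
$g=\Phi_1(X)$ by $g_k=\sum_{l=1}^dX_{kl}$ for $k\ge1$, and we determine $g_0$
by $\Ex[g|0]=\tr W(0)X$. Then $\Phi_1(\id)=1$, and
$\Ex[g^2|1]=\frac1d\sum_{k\ge1}g_k^2\le\tr W(1)X^2$.

For the input $0$ the means agree. So (\ref{moment}) is unaffected when we add
a multiple of $\id$ to $X$, and we may assume $\tr W(0)X=0$. Then
$g_0=-\sum_{k\ge1}w_kg_k$, and the Cauchy--Schwarz inequality gives
$\Ex[g^2|0]\le\sum_{k\ge1}w_kg_k^2$. For $k\ge1$ put
$y_k=(s_k\sum_{l\ge k}X_{kl}^2)^{1/2}$, so that $\|y\|_2^2\le\tr W(0)X^2$. We
split the sum for $g_k$ at $l=k$ and use $X_{kl}=X_{lk}$ for $l<k$. This gives
\[\sqrt{\frac{s_k}{d-k+1}}\;|g_k|\le y_k+\varepsilon\sum_{1\le l<k}y_l.\]
The right sides form a vector of norm at most $(1+d\varepsilon)\|y\|_2$. Hence
$\sum_{k\ge1}w_kg_k^2\le\|y\|_2^2$, which proves (\ref{moment}).
\end{proof}

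Finally we show that the finite-letter quantity in Corollary \ref{law} cannot
be replaced by the capacity. That an eavesdropper who holds a partial transpose
of the receiver's state can run any PPT decoder is the argument of
\cite[Proposition 3]{ZW2}. That a partial transpose changes the information
carried by product states goes back to \cite{GP}; for private communication
with separable inputs see \cite{Sep}. We add a random transposition with a
small bias $\beta$. The receiver gains an amount of order $\beta$ from long
blocks, whereas an advantage of order $m\beta^2$ lets the eavesdropper
reproduce blocks of length $m$ up to a transpose.

\begin{theorem}\label{regular}
For every $m$ and all sufficiently large $N$ there is a channel $(W,V)$ without
jammer, with $\dim H=2^{N+1}$, such that
\[C_s(W,V)\ge\frac N{12500\,m}\qquad\text{and}\qquad\Cppt((W,V),m)=0.\]
\end{theorem}

\begin{proof}
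Put $\beta=1/(50m)$ and $\eta=m\beta^2=1/(2500m)$. A letter $a$ is a list of
$N$ qubit states, each of which is one of the six eigenstates of the Pauli
matrices. Let $\rho_a^+$ be their tensor product and $\rho_a^-$ its transpose.
We define
\begin{align*}
W(a)&=\sum_{s=\pm}\frac{1+s\beta}2\,|s\rangle\langle s|\otimes\rho_a^s,\\
V(a)&=\eta\,|a\rangle\langle a|\ \oplus\
\frac{1-\eta}2\sum_{s=\pm}|s\rangle\langle s|\otimes\rho_a^s.
\end{align*}
We call $s$ the sign. In the first branch of $V$ we say that the letter is
revealed.

\step{i) The Eavesdropper Can Run Every $m$-PPT Decoder}
Consider a block of $k\le m$ letters. Let $\mu_\pm$ be the distribution of $k$
independent signs with mean $\pm\beta$, and let $\nu=\frac12(\mu_++\mu_-)$. By
Bayes' rule,
\[b_i:=\Ex_\nu[s_i|s_1,\dots,s_{i-1}]
=\beta\tanh\Bigl(\operatorname{artanh}(\beta)\sum_{j<i}s_j\Bigr).\]
Since $\tanh$ is subadditive on $[0,\infty)$, we have $|b_i|\le m\beta^2=\eta$.

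The eavesdropper goes through the block in order. If the letter $a_i$ is not
revealed, he keeps his output. If it is revealed, he draws $s_i$ with mean
$b_i/\eta$ and prepares $\rho_{a_i}^{s_i}$. In the end he holds signs $s^k$
with distribution $\nu$ and the state $\bigotimes_i\rho_{a_i}^{s_i}$. He then
draws $u\in\{+,-\}$ with probability $\mu_u(s^k)/(2\nu(s^k))$ and multiplies
all recorded signs by $u$. Given $u=+$ he holds $W^{\otimes k}(a^k)$. Given
$u=-$ he holds its transpose.

He does this in every block and measures with the operators $D_j$, transposed
on the blocks with $u=-$. They form a POVM and give the receiver's outcome
distribution. By Fano's inequality, $\Cppt((W,V),m)=0$.

\step{ii) A Wiretap Channel Formed by Two Qubits}
A link consists of one qubit of a first letter and one qubit of a second
letter. To send the bit $0$ over a link, the sender chooses its two states
independently and uniformly. To send $1$, he chooses them equal and uniform.
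The average states are $\id/4$ and $(\id+\mathbb F)/6$.

If the two signs agree, these states arrive unchanged. They give the singlet
the weights $\frac14$ and $0$. If the signs differ, the second state is
partially transposed. The two states then give
$(|00\rangle+|11\rangle)/\sqrt2$ the weights $\frac14$ and $\frac12$. In either
case this vector is a common eigenvector, and both states are multiples of the
identity on its complement. For a uniform bit the Holevo quantities in the two
cases are
\[\chi_+=h(\tfrac18)-\tfrac12h(\tfrac14),\qquad
\chi_-=h(\tfrac38)-\tfrac12h(\tfrac14)-\tfrac12,\]
and $\chi_+-\chi_->0.089$.

Suppose that the first letter has sign $+$ and is not revealed, while the
second letter passes through $(W,V)$. The link is then a wiretap channel with
binary input. The receiver's Holevo quantity is
$\frac12(\chi_++\chi_-)+\frac\beta2(\chi_+-\chi_-)$. The eavesdropper's is at
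most $\frac12(\chi_++\chi_-)+\eta$. The difference exceeds
$0.044\,\beta-\eta>\eta$. By Theorem \ref{known}, 2) this channel has $(N,J_N)$
codes with $\log J_N=(\eta+o(1))N$ whose error and leakage vanish.

\step{iii) An Ensemble on $2N$ Letters}
We use $N$ row letters and $N$ column letters. The link $(i,l)$ consists of
qubit $l$ of row letter $i$ and qubit $i$ of column letter $l$. For each $i$
the sender independently encodes a uniform message $M_i$ on the links
$(i,1),\dots,(i,N)$, using the code from ii). Let $U=(M_1,\dots,M_N)$.

With probability at least $\frac12$ the receiver's sign for row letter $i$ is
$+$, and then he can decode $M_i$. As the $M_i$ are independent, his Holevo
quantity for $U$ is at least $N(\frac12-o(1))\log J_N$.

Given his signs and the set of revealed positions, the eavesdropper's state is
a product over the rows. His Holevo quantity is therefore the sum of those of
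the rows. If row letter $i$ is revealed, the row contributes at most
$\log J_N$. If it has sign $+$, the row contributes the leakage of the code.
The sign $-$ gives the same value. Indeed, the two cases differ by a full
transpose, which preserves entropies, and by a reversal of the column signs,
which are uniform. In total he obtains at most $N(\eta\log J_N+o(1))$. For
large $N$ we conclude that
\[C_s(W,V)\ge\frac{\Gamma_{2N}(W,V)}{2N}
\ge\frac12\Bigl(\frac12-\eta-o(1)\Bigr)\eta N\ge\frac{\eta N}5.\qedhere\]
\end{proof}

\end{document}
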